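# The Complexity of Learning Smooth Log-Sobolev Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution with a Lipschitz score and a log-Sobolev inequality can be sampled in polynomial time once its score is known. We ask whether the same two assumptions, with dimension-free constants, make it learnable from data. We show that $d^{O(\sqrt d)}$ samples suffice for constant total variation error in dimension $d$, without any convexity. We then construct a member of the class that shares all moments up to degree $\Omega(d)$ with the standard Gaussian, yet differs from it by $\Omega(1)$ nats per dimension. As a result, statistical query algorithms need complexity $e^{\Omega(d)}$ to learn the class or to train a diffusion model on it. The same example shows that the dimension-free polynomial approximation available under strong log-concavity fails under a log-Sobolev inequality.

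## 1 Introduction

Many sampling guarantees for strongly log-concave densities extend to densities that only satisfy a log-Sobolev inequality and have a Lipschitz score [3, 18]. These two conditions are now the standard description of a well-behaved non-convex target. Isoperimetry also governs the statistical efficiency of score matching in parametric families [12].

In generative modeling the score is unknown, and there are two obstacles to learning it. The first is statistical: exponentially many samples are needed to learn general log-concave densities [14] or general Lipschitz scores [20]. The second is computational: Gaussian pancakes have short descriptions but are hard to learn [7, 16]. Song [16] asks which assumptions exclude such instances and allow efficient score estimation. The two sampling conditions are the natural candidate, because pancakes do not satisfy them with dimension-free constants.

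We show that these conditions remove the first obstacle and leave the second in place. On the statistical side, the whole class can be learned in total variation from $\exp(O(\sqrt d\log d))$ samples. The proof turns the fast mixing of a sampler into a bound on metric entropy.

On the computational side, we find a member of the class that matches $\Omega(d)$ Gaussian moments and is nearly singular to the Gaussian. Learning a random rotation of it requires exponentially many statistical queries or exponentially small tolerance. This holds even if the learner may lose a small constant number of nats per dimension. The same distribution carries a 1-Lipschitz function at constant distance from every polynomial of degree $o(d)$. Under strong log-concavity, by contrast, degree $k$ gives error $O(k^{-1/2})$ [21].

## 2 Smooth log-Sobolev distributions

### 2.1 Sampling with a known score

A density $p$ satisfies $\mathrm{LSI}(L)$ if
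$$\mathrm{Ent}_p(f^2)\le 2L\,\mathbb E_p|\nabla f|^2\quad\text{for all smooth } f.$$
For $L\ge1$, let $\mathcal P(d,L)$ be the set of densities $p=e^{-V}$ on $\mathbb R^d$ that satisfy $\mathrm{LSI}(L)$ and have a smooth potential with $\|\nabla^2V\|_{\rm op}\le L$ everywhere.

The *proximal sampler* with step size $\eta$ maps $x$ to $x'$ in two stages. It draws $y\sim\mathcal N(x,\eta I)$, then draws $x'$ from the density proportional to $\exp(-V(x')-|x'-y|^2/2\eta)$. It preserves $p$. Under $\mathrm{LSI}(L)$, each step multiplies the KL divergence to $p$ by at most $(1+\eta/L)^{-2}$ [3, Theorem 3].

### 2.2 Learning with an unknown score

Let $\gamma$ be the standard Gaussian, and let $p_t$ be the law at time $t$ of $dX=-X\,dt+\sqrt2\,dW$ started from $p$. A diffusion model fits a vector field $s$ to the scores of $p_t$, with loss
$$J_p(s)=\int_0^T\mathbb E_{p_t}|s(x,t)-\nabla\log p_t(x)|^2\,dt.$$
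This is the likelihood weighting of [17], under which the loss controls the KL divergence of the model. We need the equality case for a Gaussian model ([17, Theorem 2]; see also [1]), which is de Bruijn's identity. Whenever $\mathrm{KL}(p\|\gamma)<\infty$,
$$\mathrm{KL}(p\|\gamma)-\mathrm{KL}(p_T\|\gamma)=\int_0^T\mathbb E_{p_t}|\nabla\log p_t(x)+x|^2\,dt. \tag{1}$$

A *statistical query* (SQ) algorithm [10] adaptively submits functions $\varphi:\mathbb R^d\to[-1,1]$. It receives each $\mathbb E_p\varphi$ up to an adversarial error $\tau$, called the tolerance. The model covers moment methods, and gradient training with bounded, approximately evaluated gradients.

## 3 Bounding the sample complexity

**Theorem 1.** *For every $L\ge1$ there is a constant $C_L$ with the following property. For $d\ge2$ and $\varepsilon\in(0,1/2]$, some estimator takes $(d/\varepsilon)^{C_L\sqrt d/\varepsilon}$ samples from any $p\in\mathcal P(d,L)$ and, with probability at least $0.9$, returns $\hat p\in\mathcal P(d,L)$ with $\mathrm{TV}(p,\hat p)\le\varepsilon$.*

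*Sketch of proof.* If $p$ overlaps a known member $p_0$ of the class, then $\sqrt{p/p_0}$ is close to the spectral subspace of the Langevin generator of $p_0$ below $O(\sqrt d/\varepsilon)$. Hypercontractivity bounds the dimension of this subspace, so the class is locally small.

To reach distant members, we run the proximal sampler from $p_0$ for a constant number of steps, with potential $sV$ for $s\in[0,1]$. The laws of the trajectories form a short path in a larger class of the same kind. Locating the end of this path halves our Wasserstein uncertainty about $p$. We then restart from a new member of the class, which keeps the constants from accumulating. ∎

Complete proofs of all results are in Appendix A.

## 4 Bounding the query complexity

### 4.1 Matching Gaussian moments

Write $p_O$ for the image of $p$ under an orthogonal matrix $O$.

**Theorem 2.** *There are absolute constants $L\ge1$ and $c>0$ such that, for all large $d$, some $p\in\mathcal P(d,L)$ has the following properties, where $O$ is Haar distributed.*

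1. *All moments of $p$ of degree at most $cd$ equal those of $\gamma$.*
2. *For every fixed probability measure $q$, with probability at least $1-e^{-cd}$,*
$$\mathrm{TV}(p_O,q)\ge1-e^{-cd},\qquad \mathrm{KL}(p_O\|q)\ge cd,\qquad W_1(p_O,q)\ge c\sqrt d. \tag{2}$$
3. *For every fixed $\varphi:\mathbb R^d\to[-1,1]$, with probability at least $1-e^{-2cd}$, we have $|\mathbb E_{p_O}\varphi-\mathbb E_\gamma\varphi|\le e^{-cd}$.*

*Sketch of proof.* We embed a sphere by a random polynomial map and add a little Gaussian noise. The resulting law satisfies a log-Sobolev inequality and has nearly Gaussian moments up to linear degree. We can only control the Hessian of its potential near the embedded sphere.

After we add coordinates, two shears carry the embedded sphere to a round one. Pulling back the potential of a noisy round sphere gives a potential with bounded Hessian everywhere, which we use away from the bulk. Both potentials increase away from the sphere, so gluing them preserves the log-Sobolev inequality. A bounded reweighting then makes the moments exact. ∎

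### 4.2 Ruling out efficient score matching

**Corollary 1.** *Consider any randomized SQ algorithm that makes at most $e^{cd}$ queries of tolerance $e^{-cd}$. There are a rotation $p_O\in\mathcal P(d,L)$ and a valid oracle for which the following holds with probability at least $1-3e^{-cd}$. If the output is a distribution $q$, then (2) holds. If the output is a measurable score model $s$ with horizon $T\ge\frac12\log(2L/c)$, then $J_{p_O}(s)>cd/4$.*

The order of the exponent is optimal for Wasserstein accuracy $\delta\sqrt d$ with fixed $\delta$, since a histogram with $e^{O(d)}$ cells achieves this accuracy for every centered member of the class.

The hard family itself needs only polynomially many samples. The log-Sobolev inequality gives $\mathrm{KL}(p_O\|p_{O'})\le Cd\|O-O'\|^2$, so one can select a hypothesis from a net of the orthogonal group.

**Corollary 2.** *Let $p$ be as in Theorem 2. For every $t\ge0$, the best $L^2(p_t)$ approximation of $\nabla\log p_t$ by a polynomial vector field of degree at most $cd/2$ is $-x$. Moreover, some 1-Lipschitz function has $L^2(p)$ distance at least $\sqrt{2c}/L$ from every polynomial of that degree.*

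### 4.3 Related work

Hiding a moment-matching law in a random subspace is due to Diakonikolas, Kane and Stewart [7], with a multidimensional version in [8]. Such instances give hardness for learning neural generators [4] and for score estimation [5, 16]. A hidden law of fixed dimension cannot serve our purpose. In fixed dimension, members of $\mathcal P(d,L)$ that match more and more Gaussian moments converge to the Gaussian. Our contribution to the lower bound is the hidden law, whose dimension is proportional to $d$.

Bizeul and Klartag [2] reduce Lipschitz regression under log-concave measures to polynomial approximation, and [21] proves the Gaussian approximation rate under strong log-concavity. Corollary 2 shows that isoperimetry and smoothness cannot replace that hypothesis. Ref. [22] separates distribution learning from score estimation.

Several of our tools have earlier forms. Spectral estimates from functional inequalities appear in [19], and random polynomial encodings of a sphere in [9]. Straightening an embedding with two shears is Klee's trick [11]. The partition of unity in Lemma 4 is the IMS localization of Schrödinger operator theory.

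## 5 Conclusion

A Lipschitz score and a log-Sobolev inequality make density estimation possible from subexponentially many samples. They do not give subexponential SQ algorithms or dimension-free polynomial approximation. An efficient SQ guarantee for training diffusion models therefore needs a further assumption.

**Limitations.** The lower bound applies to SQ algorithms and polynomial models, and we give no cryptographic reduction. Its constant $L$ is large. We have not optimized $C_L$ in Theorem 1, and we do not prove a matching sample lower bound.

## A Proofs

**Notations.** The constants $c,C>0$ may change from line to line and never depend on the dimension. Derivatives are measured in multilinear operator norm. The Hellinger distance is $\mathrm{hel}(p,q)=\|\sqrt p-\sqrt q\|_2$, so $\mathrm{TV}\le\mathrm{hel}\le\sqrt{\mathrm{KL}}$.

**Standard facts.** These are in [1] unless another source is given. Here $P_t$ is the semigroup generated by $\Delta-\nabla V\cdot\nabla$.

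- **(F1)** $\mathrm{LSI}(L)$ implies $\mathrm{Var}_pf\le L\mathbb E_p|\nabla f|^2$ and $W_2^2(q,p)\le2L\,\mathrm{KL}(q\|p)$. It also implies that 1-Lipschitz functions are subgaussian with variance proxy $L$, and that $\|P_tf\|_{1+e^{2t/L}}\le\|f\|_2$.
- **(F2)** The inequality tensorizes. Its constant grows by at most $K^2$ under a $K$-Lipschitz map, or under a change of density by a factor in $[1/K,K]$. An $\alpha$-strongly log-concave law satisfies $\mathrm{LSI}(1/\alpha)$, and the unit sphere in $\mathbb R^m$ satisfies $\mathrm{LSI}(1/(m-1))$. An $\alpha$-convex potential on a convex spherical cap gives Poincaré constant at most $1/\alpha$ [13].
- **(F3)** If $\mathrm{Ent}(f^2)\le A\,\mathbb E|\nabla f|^2+B\,\mathbb Ef^2$ and $\mathrm{Var}f\le A'\,\mathbb E|\nabla f|^2$ for all $f$, then $\mathrm{Ent}(f^2)\le(A+(B+2)A')\,\mathbb E|\nabla f|^2$.
- **(F4)** If $\nabla^2V\succeq-LI$ with $L\ge1$, and $q\ge2$, then $|P_1f(x)|^q\le e^{2L|x-y|^2}P_1|f|^q(y)$. This is Wang's Harnack inequality.
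- **(F5)** Suppose the law of $X$ and all conditional laws of $Y$ given $X$ satisfy $\mathrm{LSI}(L)$, and the joint potential has mixed Hessian of norm at most $B$. Then the joint law satisfies a log-Sobolev inequality whose constant depends only on $L$ and $B$ [15].

### A.1 Proof of Theorem 1

Constants in this subsection depend on $L$. Every $p=e^{-V}$ in the class satisfies
$$\mathbb E_p\nabla V=0,\qquad \mathbb E_p|\nabla V|^2=\mathbb E_p\Delta V\le Ld,\qquad \mathbb E_p|X-\mathbb E_pX|^2\le Ld.$$
For two members $p,p'$,
$$\mathrm{hel}(p,p')\le1\ \Longrightarrow\ W_2(p,p')\le C. \tag{3}$$
Indeed, the hypothesis gives $\int\min(p,p')\ge1/10$. The normalized minimum then has KL divergence at most $\log10$ to both densities, and (F1) applies.

**Lemma 1.** *For $p_0\in\mathcal P(d,L)$, the set $\{p\in\mathcal P(d,L):\mathrm{hel}(p,p_0)\le1\}$ can be partitioned into $\exp\big((d/\varepsilon)^{C\sqrt d/\varepsilon}\big)$ sets of Hellinger diameter at most $\varepsilon$.*

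*Proof.* Write $p_0=e^{-V_0}$. Let $A=-\Delta+\nabla V_0\cdot\nabla$, which is essentially self-adjoint on $L^2(p_0)$. Let $E_\lambda$ be its spectral subspace for $[0,\lambda]$, where $\lambda\ge1$.

*Approximation.* Put $f=V-V_0$ and $u=\sqrt{p/p_0}=e^{-f/2}$. Direct calculation gives $Au=\mathcal Ru$, where
$$\mathcal R=\tfrac12(\Delta f-\nabla V\cdot\nabla f)+\tfrac14|\nabla f|^2.$$
By (3) and the Lipschitz property of $\nabla V_0$, we have $\mathbb E_p|\nabla f|^2\le Cd$. The integrated Bochner identity gives
$$\mathbb E_p(\Delta f-\nabla V\cdot\nabla f)^2=\mathbb E_p\big[\|\nabla^2f\|_F^2+\nabla f^{\mathsf T}\nabla^2V\,\nabla f\big]\le Cd.$$
The Poincaré inequality gives $\mathrm{Var}_p|\nabla f|^2\le16L^3\,\mathbb E_p|\nabla f|^2\le Cd$.

With $\bar{\mathcal R}=\mathbb E_p\mathcal R$, we obtain $\|(A-\bar{\mathcal R})u\|_2^2=\mathrm{Var}_p\mathcal R\le Cd$. Now take the inner product of $(A-\bar{\mathcal R})u$ with the constant $1$. Since $\langle Au,1\rangle=0$ and $\langle u,1\rangle\ge1/2$, this shows $|\bar{\mathcal R}|\le C\sqrt d$. Hence $\|Au\|_2\le C\sqrt d$, and $u$ lies within $\varepsilon/4$ of $E_\lambda$ for $\lambda=C\sqrt d/\varepsilon$.

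*Dimension.* Let $\mathcal B$ be the ball about the mean of $p_0$ with squared radius $q=4Ld+16L^2\lambda$. Let $g\in E_\lambda$ be a unit vector. The law $g^2p_0$ has KL divergence at most $2L\lambda$ to $p_0$. By (F1) and Markov's inequality, it gives $\mathcal B$ mass at least $1/2$. In particular $p_0(\mathcal B)\ge1/2$.

Set $t=\frac L2\log(q-1)$ and write $g=P_1P_tg'$ with $\|g'\|_2\le e^{\lambda(1+t)}$. Apply (F4) to $P_tg'$, integrate over $y\in\mathcal B$, and use hypercontractivity. For $x\in\mathcal B$ this gives
$$|g(x)|\le(2e^{8Lq})^{1/q}\,\|P_tg'\|_q\le Ce^{\lambda}q^{L\lambda/2}.$$
For orthonormal $g_1,\dots,g_N\in E_\lambda$, the sum $\sum_i g_i(x)^2$ is therefore at most $Ce^{2\lambda}q^{L\lambda}$ on $\mathcal B$. Its $p_0$-integral over $\mathcal B$ is at least $N/2$. Thus $\dim E_\lambda\le(d+\lambda)^{C\lambda}$.

Partition the unit ball of $E_\lambda$ into $(12/\varepsilon)^{\dim E_\lambda}$ sets of diameter at most $\varepsilon/2$, and classify $p$ by the projection of $u$. ∎

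*Proof of Theorem 1.* One sample locates the mean within $10\sqrt{Ld}$ with probability $0.99$. After translating, it suffices to treat the subclass $\mathcal Q$ whose means have norm at most $10\sqrt{Ld}$. It has $W_2$ diameter at most $C\sqrt d$, and its potentials satisfy $|\nabla V(0)|\le C\sqrt d$.

*Lifting to trajectories.* Fix an integer $N$, the step size $\eta=1/(2L)$, and $p_0\in\mathcal Q$. For $p=e^{-V}\in\mathcal Q$ and $s\in[0,1]$, let $\Pi_s^p$ be the joint law of the Markov chain
$$x_0\sim p_0,\qquad y_j\sim\mathcal N(x_{j-1},\eta I),\qquad x_j\sim Z_s(y_j)^{-1}e^{-sV(x)-|x-y_j|^2/2\eta}\qquad(1\le j\le N).$$
Each transition is $L$-strongly log-concave. In particular, $\nabla^2\log Z_s=\eta^{-2}\mathrm{Cov}(x_j\mid y_j)-\eta^{-1}I$ is bounded. Applying (F5) $2N$ times shows that $\Pi_s^p\in\mathcal P((2N+1)d,L_N)$, with $L_N$ independent of $d$.

Strong log-concavity also gives $\mathbb E|x_j|^2\le C(d+\mathbb E|y_j|^2)$, so $\mathbb E|x_j|^2\le C_Nd$. The derivative $\partial_s\log\Pi_s^p$ is the sum of the martingale differences $\mathbb E[V(x_j)\mid y_j]-V(x_j)$. By the conditional Poincaré inequality,
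$$\mathbb E(\partial_s\log\Pi_s^p)^2\le L^{-1}\sum_j\mathbb E|\nabla V(x_j)|^2\le C_Nd.$$
So the path $s\mapsto\Pi_s^p$ splits into $C_N\sqrt d$ steps of Hellinger length at most $1/2$. Its starting point does not depend on $p$.

Suppose the possible positions after some step are partitioned into cells of diameter at most $1/10$. All successors of one cell lie within distance $1$ of any member of that cell, so Lemma 1 partitions them in turn. By induction, the endpoints $\{\Pi_1^p\}$ fall into $\exp(d^{C_N\sqrt d})$ cells of Hellinger diameter at most $1/10$.

*Contraction.* At $s=1$ the chain is the proximal sampler for $p$. Convexity of KL and data processing give $\mathrm{KL}(\mathrm{law}(x_1)\|p)\le W_2^2(p_0,p)/(2\eta)$. Hence
$$\mathrm{KL}(\mathrm{law}(x_N)\|p)\le L\,(1+\eta/L)^{-2(N-1)}\,W_2^2(p_0,p). \tag{4}$$
By (F1), we can choose $N=N(L)$ so that $W_2(\mathrm{law}(x_N),p)\le W_2(p_0,p)/4$.

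Take any subset of $\mathcal Q$ with $W_2$ diameter $w$. Pick $p_0$ in it, and classify its members $p$ by the cell of $\Pi_1^p$. By (3) in the lifted class, each part has $W_2$ diameter at most $w/2+C_N$. After $O(\log d)$ rounds, all parts have $W_2$ diameter at most a constant $w_0(L)$.

Perform one more round with a larger constant $N$, chosen so that (4) is at most $1/100$ when $W_2(p_0,p)\le w_0$. The parts now have Hellinger diameter at most $3/10$. Lemma 1 refines them to diameter $\varepsilon/4$.

The total number $M$ of parts satisfies $\log M\le(d/\varepsilon)^{C\sqrt d/\varepsilon}$. Minimum-distance selection among $M$ representatives uses $O(\varepsilon^{-2}\log M)$ samples. With probability $0.99$, its error is at most three times the best error plus $\varepsilon/4$ [6]. ∎

### A.2 Constructing the hidden distribution

Let $a=23$, $n=Km$ and $D=m+n$, where $K\ge2$ is a large constant integer and $m\to\infty$. Let $\mathbb S$ be the unit sphere in $\mathbb R^m$. Define $G:\mathbb R^m\to\mathbb R^n$ by
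$$G_i(z)=n^{-1/2}\langle T_i,z^{\otimes a}\rangle,$$
where the tensors $T_i$ have independent standard Gaussian entries.

**Lemma 2.** *With probability $1-o(1)$, the map $G$ and all its derivatives are bounded by $C$ on $\{|z|\le2\}$, and $|G(\theta)-G(\theta')|\ge c|\theta-\theta'|$ on $\mathbb S$.*

*Proof.* A union bound over nets shows that the $(a+1)$-linear form $n^{-1/2}T$ has norm at most a constant independent of $K$. This gives the derivative bounds.

For fixed unit vectors $\theta,e$, the vector $G'(\theta)e$ has independent centered Gaussian coordinates of variance at least $1/n$. Its norm is at least $1/2$ except with probability $e^{-cn}$. A constant-mesh net of pairs has $e^{Cm}$ points. So for large $K$ we have $|G'(\theta)e|\ge1/4$ for all pairs. Taylor's formula then gives the lower bound for $|\theta-\theta'|\le c_0$, with $c_0$ independent of $K$.

For the other pairs, the coordinates of $G(\theta)-G(\theta')$ have variance
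$$2(1-\langle\theta,\theta'\rangle^a)/n\ge|\theta-\theta'|^2/(2n),$$
because $a$ is odd. The same net argument applies. ∎

Assume this event from now on. Since $G$ is odd, $|G(\theta)|\ge c$ on $\mathbb S$. We compare two embeddings of $\mathbb S$ in $\mathbb R^m\times\mathbb R^n$:
$$\Gamma_0(\theta)=(0,G(\theta)),\qquad\Gamma_1(\theta)=(\theta,0).$$
With $\theta$ uniform on $\mathbb S$, define
$$\Psi_{i,b}(x)=-b^{-1}\log\mathbb E_\theta\, e^{-b|x-\Gamma_i(\theta)|^2/2}.$$
Then $(b/2\pi)^{D/2}e^{-b\Psi_{i,b}}$ is the density of $\Gamma_i(\theta)+b^{-1/2}\xi$, where $\xi\sim\gamma$. In terms of the posterior of $\theta$,
$$\nabla\Psi_{i,b}=x-\mathbb E[\Gamma_i(\theta)\mid x],\qquad\nabla^2\Psi_{i,b}=I-b\,\mathrm{Cov}(\Gamma_i(\theta)\mid x). \tag{5}$$

**Lemma 3.** *Let $\Gamma$ be either embedding, with potential $\Psi$, and let $Q=\frac12\mathrm{dist}(\cdot,\Gamma(\mathbb S))^2$. Then $\Psi\ge Q$ everywhere. Within a constant distance $r_0$ of $\Gamma(\mathbb S)$, the nearest point $\Gamma(\zeta(x))$ is unique, and $\zeta$ is smooth with its first two derivatives bounded by $C$. If $\sigma$ is small and $b\ge D/\sigma^2$, then in this region*
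$$|\Psi-Q|+|\nabla\Psi-\nabla Q|\le C\sqrt\sigma,\qquad\|\nabla^2\Psi\|\le C,$$
*with $C$ independent of $\sigma$.*

*Proof.* Let $\phi(\theta)=|x-\Gamma(\theta)|^2/2$ and let $\zeta$ be a minimizer. The bound $\Psi\ge Q$ is immediate. Along unit-speed great circles, Lemma 2 gives $\phi''\ge c-C|x-\Gamma(\theta)|$.

Choose a small constant $\delta_0$, and then a much smaller $r_0$. On the cap of radius $\delta_0$ about $\zeta$ we have $\phi''\ge c/2$. Off the cap we have $|x-\Gamma(\theta)|\ge2r_0$. Therefore
$$\phi(\theta)\ge Q(x)+c|\theta-\zeta|^2\quad\text{on }\mathbb S.$$
The minimizer is thus unique and nondegenerate. By the implicit function theorem, the first two derivatives of $\zeta$ are fixed finite combinations of the inverse Hessian of $\phi$ and derivatives of $\Gamma$, so they are bounded. Also $\nabla Q=x-\Gamma(\zeta)$.

The cap of radius $\sigma$ has measure at least $(\sigma/C)^m$. Hence $\Psi\le Q+C\sigma+(m/b)\log(C/\sigma)\le Q+C\sigma$, and so
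$$\Pr(|\theta-\zeta|>t\mid x)\le e^{-b(ct^2-C\sigma)}.$$
Taking $t=C\sqrt\sigma$ and using (5) gives the gradient estimate. The posterior mass off the $\delta_0$-cap is at most $e^{-cb}$. On that cap the posterior has Poincaré constant $C/b$ by (F2). Thus $\|\mathrm{Cov}(\Gamma(\theta)\mid x)\|\le C/b$, and (5) bounds the Hessian. ∎

Write $r(x)=\mathrm{dist}(x,\Gamma_0(\mathbb S))$ and $\beta=D/\sigma^2$. Let $\nu$ be the law of $\Gamma_0(\theta)+\beta^{-1/2}\xi$. By (F2), it satisfies $\mathrm{LSI}(C/D)$.

**Lemma 4.** *For every sufficiently small constant $r_1$ there is a constant $\sigma$ such that, for large $m$, some smooth positive density $\mu$ on $\mathbb R^D$ satisfies:*

- *(a) $\mathrm{LSI}(C/D)$, and $\|\nabla^2\log\mu\|\le CD$ everywhere;*
- *(b) $\mu(r\ge r_1)+\|\mu-\nu\|_1\le Ce^{-D}$;*
- *(c) $\mu\le2(\beta/2\pi)^{D/2}e^{-\beta r^2/2}$.*

*Proof.* In Steps 1–3 the constants do not depend on $\sigma$.

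*Step 1: straightening the sphere.* Write $x=(u,v)$. Let $E(v)$ be the map $\zeta(0,v)$ for $\Gamma_0$, multiplied by a smooth cutoff in $r(0,v)^2$. The cutoff equals one for $r\le r_0/2$ and zero for $r\ge3r_0/4$. Let $\bar G$ be $G$ multiplied by a radial cutoff that equals one on $\{|z|\le3/2\}$ and zero on $\{|z|\ge2\}$.

Let $\psi_R$ be a smooth radial cutoff that equals one up to radius $R$, vanishes beyond $2R$, and is $2/R$-Lipschitz. With $R=4(\sup|E|+\sup|\bar G|)$, define $\Theta(u,v)=(z,y)$ by
$$z=u+\psi_R(u)E(v),\qquad y=v-\psi_R(v)\bar G(z).$$
In the variable it changes, each shear is the identity plus a $1/2$-Lipschitz map whose derivative has rank at most one. So $\Theta$ is a $C$-bi-Lipschitz diffeomorphism with Jacobian determinant in $[1/4,9/4]$. It has bounded second derivative and equals the identity outside a ball of radius $C$. By construction, $\Theta\circ\Gamma_0=\Gamma_1$.

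Let $\Xi(x)=(|z|-1,y)$. Then $|\Xi(x)|=\mathrm{dist}(\Theta(x),\Gamma_1(\mathbb S))$ lies between $cr$ and $Cr$. Fix a constant $\Lambda\ge1$ such that $Q_1:=\Lambda|\Xi|^2/2\ge r^2$, and put $Q_0=r^2/2$.

On $\{r<r_0\}$ let $w=\nabla Q_0$. Then $|w|=r$, $x-w\in\Gamma_0(\mathbb S)$ and $|\mathrm{div}\,w|\le CD$. Since $\Xi(x-w)=0$, Taylor's formula gives $\Xi'(x)w=\Xi(x)+O(r^2)$ for small $r$. For small $r_1$ it follows that
$$\langle\nabla Q_0,w\rangle=r^2,\qquad\langle\nabla Q_1,w\rangle\ge Q_1\ge r^2\qquad\text{on }\{r\le4r_1\}.$$

*Step 2: gluing.* Set
$$F_0=\Psi_{0,\beta},\qquad F_1=\Lambda\,\Psi_{1,\Lambda\beta}\circ\Theta,\qquad F=(1-\chi(r))F_0+\chi(r)F_1.$$
Here $\chi$ is smooth and nondecreasing, with $\chi=0$ on $[0,2r_1]$ and $\chi=1$ on $[3r_1,\infty)$. Let $\mu\propto e^{-\beta F}$ and $\nu_1\propto e^{-\beta F_1}$. Up to the bounded Jacobian factor, $\nu_1$ is the image under $\Theta^{-1}$ of a noisy round sphere. By (F2), it satisfies $\mathrm{LSI}(C/D)$.

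On the annulus $\mathcal A=\{r_1\le r\le4r_1\}$, Lemma 3 puts $F_i$ within $C\sqrt\sigma$ of $Q_i$ in value and gradient. For small $\sigma$ we thus have $F_1\ge F_0$ there, so the term $\chi'(r)\,r\,(F_1-F_0)$ in $\langle\nabla F,w\rangle$ is nonnegative. Using $D=\sigma^2\beta$, we obtain
$$\beta\langle\nabla F,w\rangle-\mathrm{div}\,w\ge\beta r_1^2/4\qquad\text{on }\mathcal A. \tag{6}$$

*Step 3: tails.* Each of $F_0,F_1,F$ is at least $r^2/2$. On $\{r\ge r_1\}$ we have $r^2\ge c(1+|x|^2)$. So each unnormalized density has mass at most $e^{-c\beta}C^DZ_0$ there, where $Z_0=(2\pi/\beta)^{D/2}$ is the normalizer of $\nu$. The normalizer of $\nu_1$ is at least $C^{-D}Z_0$.

Fix $\sigma$ small enough that these tail masses are at most $e^{-D}$ times both normalizers. Since $F=F_0$ on $\{r\le2r_1\}$, the normalizer of $\mu$ is $(1+O(e^{-D}))Z_0$. This proves (b) and (c). From here on, constants may depend on $\sigma$, so $\beta\le CD$.

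*Step 4: smoothness.* For $\Gamma_1$, the posterior is, after a rotation, proportional to $e^{t\theta_1}$ on $\mathbb S$. Its covariance is diagonal. By symmetry, $\theta_2,\dots,\theta_m$ each have variance at most $1/(m-1)$. The coordinate $\theta_1$ has density proportional to $e^{ts}(1-s^2)^{(m-3)/2}$, which is $(m-3)$-strongly log-concave.

By (5), $\Psi_{1,\Lambda\beta}$ therefore has bounded Hessian everywhere. Its gradient is bounded on bounded sets, and $\Theta''$ vanishes outside a bounded set. So $\|\nabla^2F_1\|\le C$ everywhere. Lemma 3 controls $F_0$ on $\{r\le3r_1\}$, which gives $\|\nabla^2F\|\le C$.

*Step 5: two auxiliary inequalities.* Norms in the rest of this proof are in $L^2(\mu)$. We claim that
$$D^2\|g\|^2\le C\|\nabla g\|^2\quad\text{if $g$ is supported in $\mathcal A$ or in $\{r\ge3r_1\}$.} \tag{7}$$
In the first case, (6) and integration by parts give
$$\tfrac14\beta r_1^2\|g\|^2\le2\int g\,\langle w,\nabla g\rangle\,d\mu\le8r_1\|g\|\,\|\nabla g\|.$$
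In the second case, $\mu$ is proportional to $\nu_1$ on the support of $g$, and this support has $\nu_1$-mass at most $e^{-D}$. Jensen's inequality gives $\mathrm{Ent}_{\nu_1}(g^2)\ge D\int g^2d\nu_1$. The log-Sobolev inequality for $\nu_1$ then yields (7).

Next, $\ell=\log(\mu/\nu_1)$ satisfies $|\ell|+|\nabla\ell|\le CD$ everywhere. Applying the log-Sobolev inequality for $\nu_1$ to $ge^{\ell/2}$ gives, for every $g$ with $\|g\|\le1$,
$$\int g^2\log g^2\,d\mu\le\frac CD\|\nabla g\|^2+CD\|g\|^2. \tag{8}$$

*Step 6: the log-Sobolev inequality.* Choose smooth nonnegative functions $\omega_0,\omega_1,\omega_2$ of $r$ with bounded gradients and $\sum\omega_i^2=1$. Let them be supported in $\{r\le2r_1\}$, $\mathcal A$ and $\{r\ge3r_1\}$ respectively. For $\|f\|=1$, put $f_i=\omega_if$. Then
$$\sum_i\|\nabla f_i\|^2\le\|\nabla f\|^2+C,\qquad f^2\log f^2\le\sum_if_i^2\log f_i^2+f^2\log3.$$
On the support of $f_0$, the ratio $\mu/\nu$ is a constant $1+o(1)$. Apply the log-Sobolev inequality for $\nu$ to $f_0$, and apply (7) and (8) to $f_1$ and $f_2$. This gives
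$$\mathrm{Ent}_\mu(f^2)\le\frac CD\|\nabla f\|^2+C.$$

If also $\int f\,d\mu=0$, then $|\int f_0\,d\mu|\le\mu(r\ge r_1)^{1/2}=o(1)$. The Poincaré inequality for $\nu$ and (7) give
$$1=\sum_i\|f_i\|^2\le\frac CD\|\nabla f\|^2+o(1).$$
So $\mu$ has Poincaré constant at most $C/D$, and (F3) completes the proof. ∎

### A.3 Making the moments exact

Rescale by
$$S=\mathrm{diag}\big(\sqrt\beta\,I_m,\ (1/n+1/\beta)^{-1/2}I_n\big),$$
and keep the names $\mu,\nu$ for the images. We have $c\sqrt D\,I\preceq S\preceq\sqrt\beta\,I$. So now $\mu\in\mathcal P(D,C)$, and by (F1) both laws satisfy $\mathbb Ee^{c|X|^2}\le e^{CD}$.

**Lemma 5.** *There are a constant $c_1>0$ and, for large $m$, a choice of $G$ with the following property. Some $p^\circ\in\mathcal P(D,C)$ with $p^\circ\le2\mu$ matches all moments of $\gamma$ up to degree $k=\lfloor c_1D\rfloor$.*

*Proof.* Norms are now in $L^2(\gamma)$. Let $H_\alpha$ be the orthonormal Hermite polynomials, and write $f_j$ for the degree-$j$ Hermite component of $f$. Put $B_j=\binom{D+j}{j}$. Then $B_{i+j}\le B_iB_j$ and $B_j\ge2j+1$. For $1\le j\le D$ we also have $(D/j)^j\le B_j\le(2eD/j)^j$.

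Let $\psi=\psi_{R\sqrt D}$, where the constant $R$ is large enough that $\int(1-\psi)\,d\mu\le Ce^{-D}$. Below, $j\le2k$ and $c_1$ is sufficiently small.

*Kernel bound.* Let $K_j(x)=\sum_{|\alpha|=j}H_\alpha(x)^2$. Mehler's formula states that $\sum_jt^jK_j(x)=(1-t^2)^{-D/2}e^{t|x|^2/(1+t)}$. Taking $t=j/D$ gives $K_j(x)\le B_je^{j(1+|x|^2/D)}$. Since $C^j\le B_j$ in our range,
$$\sup_{\mathrm{supp}\,\psi}K_j\le B_j^2,\qquad\int K_j\,d\mu\le B_j^2,\qquad\int K_j\,d\nu\le B_j^2. \tag{9}$$

*Approximate matching.* For a measure $\lambda$ define
$$\rho_\lambda=\sum_{|\alpha|\le2k}\Big(\int H_\alpha\,d\lambda\Big)H_\alpha-1,\qquad N(\lambda)=\sum_{j\le2k}B_j^4\,\|(\rho_\lambda)_j\|.$$
Let $X,X'$ be independent draws from $\nu$ given $G$, with latent points $\theta,\theta'$. For this calculation, $G$ has its unconditioned Gaussian law. Given only $\theta,\theta'$, the coordinate pairs $(X_i,X_i')$ are independent pairs of jointly Gaussian standard variables. Their correlation is $0$ in the first block and $\tau_0\langle\theta,\theta'\rangle^a$ in the second, for some $\tau_0\in(0,1)$. Thus for $j\ge1$,
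$$\mathbb E_G\|(\rho_\nu)_j\|^2=\binom{n+j-1}{j}\tau_0^j\,\mathbb E\langle\theta,\theta'\rangle^{aj}\le B_j\,(aj/m)^{aj/2}.$$
Because $a/4-9/2\ge1$, we get
$$\mathbb E_GN(\nu)\le\sum_{j=1}^{2k}(Cj/D)^j=o(1).$$
Fix $G$ that satisfies Lemma 2 and has $N(\nu)\le1/8$.

For $\lambda=\mu$ and $\lambda=\psi\mu$, Cauchy–Schwarz, (9) and Lemma 4(b) give
$$\|(\rho_\lambda-\rho_\nu)_j\|\le\int\sqrt{K_j}\,d|\lambda-\nu|\le Ce^{-D/2}B_j.$$
As $B_{2k}^5\le e^{D/4}$, both $N(\mu)$ and $N(\psi\mu)$ are at most $1/4$.

*Exact matching.* On polynomials of degree at most $k$, use the norm $\|g\|_*=\sum_jB_j^2\|g_j\|$. Let $\mathsf P$ be the orthogonal projection onto this space.

Take Hermite components $f_i$ and $g_j$ with $1\le i\le2k$ and $j\le k$. Hölder's inequality with exponents $2+2k/i$ and $2+2i/k$, followed by Gaussian hypercontractivity, gives
$$\|f_ig_j\|\le(1+2k/i)^{i/2}e^i\,\|f_i\|\|g_j\|\le B_i\|f_i\|\|g_j\|.$$
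The product has components only in the at most $2i+1$ degrees within $i$ of $j$. So $\|\mathsf P(f_ig_j)\|_*\le B_i^4\|f_i\|\cdot B_j^2\|g_j\|$, which also holds trivially for $i=0$.

It follows that $g\mapsto\mathsf P(\rho_{\psi\mu}g)$ has operator norm at most $1/4$ for $\|\cdot\|_*$. The equation
$$h=-\mathsf P(\rho_\mu+\rho_{\psi\mu}h)$$
therefore has a solution with $\|h\|_*\le1/3$. Set $p^\circ=(1+\psi h)\mu$. For every polynomial $P$ of degree at most $k$,
$$\int P\,dp^\circ=\int P\,(1+\rho_\mu+h+\rho_{\psi\mu}h)\,d\gamma=\int P\,d\gamma.$$

A unit directional derivative maps a degree-$j$ component to a degree-$(j-1)$ component, and multiplies its norm by at most $\sqrt j$. By (9), the quantities $|h|$, $|\nabla h|$ and $\|\nabla^2h\|$ are all at most $\|h\|_*\le1/3$ on the support of $\psi$. So $\log(1+\psi h)$ is bounded and has bounded Hessian. By (F2), $p^\circ\in\mathcal P(D,C)$. ∎

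### A.4 Proofs of Theorem 2 and its corollaries

*Proof of Theorem 2.* Given $d$, take the largest $m$ with $K'D\le d$, where the constant $K'$ is chosen below. Set $p=p^\circ\otimes\gamma_{d-D}$. Membership in $\mathcal P(d,L)$ and property 1 follow from Lemma 5. Let $U$ consist of the first $D$ columns of $O$.

*Property 2.* Let $\mathcal T_s=\{x\in\mathbb R^d:r(S^{-1}U^{\mathsf T}x)\le s\}$. Then $p_O(\mathcal T_{r_1})\ge1-Ce^{-D}$.

If $x\in\mathcal T_{4r_1}$, the second block of $U^{\mathsf T}x$ is a positive multiple of a vector within $4r_1$ of $G(\mathbb S)$. Recall that $G$ is Lipschitz and $|G|\ge c$ on $\mathbb S$. So this block is nonzero, and its direction lies in one of $(C/r_1)^m$ fixed caps of radius $Cr_1$. Here $C$ comes only from Lemma 2.

For fixed $x$, the block has a rotation-invariant law. Taking $r_1$ small enough in Lemma 4, we get
$$\Pr_O(x\in\mathcal T_{4r_1})\le(C/r_1)^m(Cr_1)^{n-1}\le e^{-2D}.$$
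By Markov's inequality, $q(\mathcal T_{4r_1})\le e^{-D}$ with probability at least $1-e^{-D}$. This gives the total variation bound, and the KL bound by data processing. The Wasserstein bound follows because $\mathcal T_{r_1}$ is at distance at least $c\sqrt D$ from the complement of $\mathcal T_{4r_1}$.

*Property 3.* Let $g=p^\circ/\gamma_D$. Lemma 4(c), the bound $r(x)\ge|x|-C$, and the bounds on $S$ give $g(x)\le e^{CD+C\sqrt D|x|}$. Hence $\|g\|^2\le e^{CD}$.

Put $g_U(x)=g(U^{\mathsf T}x)-1$, so that $\mathbb E_{p_O}\varphi-\mathbb E_\gamma\varphi=\langle\varphi,g_U\rangle$. The function $g-1$ has no Hermite component of degree at most $k$. Expanding it in the singular bases of $U^{\mathsf T}U'$ gives
$$|\langle g_U,g_{U'}\rangle|\le\|U^{\mathsf T}U'\|_{\rm op}^{k}\,\|g\|^2.$$
For independent $U,U'$, a net argument gives $\Pr(\|U^{\mathsf T}U'\|_{\rm op}>\delta)\le2\cdot9^{2D}e^{-\delta^2d/8}$. Bounding the operator $\mathbb E[g_U\otimes g_U]$ by its Hilbert–Schmidt norm, we find
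$$\mathbb E\langle\varphi,g_U\rangle^2\le\big(\mathbb E\langle g_U,g_{U'}\rangle^2\big)^{1/2}\le e^{CD}\big(\delta^{2k}+2\cdot9^{2D}e^{-\delta^2d/8}\big)^{1/2}.$$
Choose $\delta$ small and then $K'$ large, so that the right side is at most $e^{-4D}$. Chebyshev's inequality gives $|\langle\varphi,g_U\rangle|\le e^{-D}$ except with probability $e^{-2D}$. Since $D$ is a constant fraction of $d$, the theorem follows. ∎

*Proof of Corollary 1.* Here $c$ is the constant of Theorem 2. The oracle answers $\mathbb E_\gamma\varphi$ whenever this is valid, and gives the exact expectation otherwise.

Fix the algorithm's random bits and consider the run in which every answer is Gaussian. Its queries and output do not depend on $O$. By property 3 and a union bound, it is the actual run with probability at least $1-e^{-cd}$. If its output is a distribution, property 2 applies.

Suppose its output is a score model $s$. Let $\mathcal E=\{O:J_{p_O}(s)\le cd/4\}$, and assume for contradiction that $\Pr(\mathcal E)>2e^{-cd}$. Write $\mathbb E'$ for expectation given $\mathcal E$, and let $\bar p=\mathbb E'p_O$. Property 2 gives $\mathbb E'\mathrm{KL}(p_O\|\bar p)>cd/2$.

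Average (1) over $p_O$ and subtract (1) for $\bar p$. The score of $\bar p_t$ is the conditional mean of the score of $p_{O,t}$ given $x$, so it minimizes the average squared error. Therefore
$$\mathbb E'\mathrm{KL}(p_O\|\bar p)=\mathbb E'\mathrm{KL}(p_{O,T}\|\bar p_T)+\mathbb E'J_{p_O}(\nabla\log\bar p_t)\le\mathrm{KL}(p_T\|\gamma)+cd/4.$$
Since $\mathbb E_p|X|^2=d$, the Gaussian log-Sobolev inequality gives
$$2\,\mathrm{KL}(p\|\gamma)\le\mathbb E_p|\nabla\log p|^2-d\le Ld. \tag{10}$$
Hence $\mathrm{KL}(p_T\|\gamma)\le e^{-2T}Ld/2\le cd/4$, which is a contradiction. Averaging over the random bits and then fixing a suitable $O$ completes the proof. ∎

*Proof of Corollary 2.* The moments of $p_t$ up to degree $cd$ are Gaussian for every $t$. For a polynomial vector field $P$ of degree at most $cd/2$, integration by parts gives
$$\begin{aligned}\mathbb E_{p_t}|P-\nabla\log p_t|^2&=\mathbb E_\gamma\big[|P|^2+2\,\mathrm{div}P\big]+\mathbb E_{p_t}|\nabla\log p_t|^2\\&=\mathbb E_\gamma|P+x|^2+\mathbb E_{p_t}|\nabla\log p_t|^2-d.\end{aligned}$$
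The minimizer is $P=-x$. At $t=0$, the minimum is at least $2cd$, by (10) and property 2 with $q=\gamma$. So some coordinate $\partial_i\log p$ has squared distance at least $2c$ from all polynomials of degree at most $cd/2$. The function $\partial_i\log p/L$ is 1-Lipschitz, which proves the claim. ∎
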